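# Rényi Classifiers Are Optimal Under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax classifier for a discrete feature vector $\mathbf X=(X_1,\dots,X_d)$ minimizes the worst case misclassification rate over all distributions with given low order marginals. Efficient classifiers that provably compete with it have relied on structural assumptions: a tree of marginals for the discrete Chebyshev classifier, and a separability condition for the Rényi classifier.

We show that independent noise on the features can replace these assumptions, and we determine up to absolute constants what polynomial time algorithms can then guarantee. Suppose that the labels are balanced and that each feature passes through a channel whose transition probabilities are at least $\sigma$. Let $e^*$ be the minimax error. For every $d$ and every distribution of the clean features, the Rényi classifier, which is a single least squares fit, has worst case error $O(\Phi_\sigma(e^*))$, where
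$$\Phi_\sigma(e)=\min\{1,\ e/\sigma,\ e+e^2/\sigma^3\}.$$
Its error is $(1+o(1))e^*$ when $e^*=o(\sigma^3)$. A second order cone program achieves the same bounds for the marginals of the Chebyshev classifier on the complete graph. Conversely, unless NP = RP, no polynomial time algorithm improves on $\Phi_\sigma$ by more than an absolute constant factor.

## 1 Introduction

The joint distribution of many categorical features and a label can rarely be estimated, but its pairwise marginals can. It is therefore natural to ask for the decision rule with the smallest worst case error among the distributions consistent with those marginals. This is a linear program of exponential size, and the basic question is how well it can be solved efficiently.

Razaviyayn, Farnia and Tse [1] proposed the Rényi classifier, a randomized rule computed by linear regression. They proved that its error is at most twice the optimum under a *separability* condition, which requires the fitted linear function to be a valid conditional probability at every point of the feature space. This condition is restrictive in high dimension. If the features are $d$ copies of a balanced label $Y=\pm1$, each flipped with probability $\sigma\in(0,\frac12)$, then the fitted value at $(1,\dots,1)$ tends to $1/(1-2\sigma)>1$, and separability fails. Regression still bounds its own worst case error in such cases. What has been missing is a comparison with the optimum.

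We supply this comparison assuming only that the features carry some independent noise, as they do after measurement error or randomized response [11]. The clean features may depend on each other and on the label in any way. For balanced labels the guarantee has four regimes.

| Minimax error | Guarantee for the Rényi classifier |
|---|---|
| $e^*\ll\sigma^3$ | $(1+o(1))\,e^*$ |
| $\sigma^3\lesssim e^*\lesssim\sigma^2$ | $O((e^*)^2/\sigma^3)$ |
| $\sigma^2\lesssim e^*\lesssim\sigma$ | $O(e^*/\sigma)$ |
| $\sigma\lesssim e^*$ | $O(1)$ |

Our contributions are:

- Proving these bounds without separability, with no dependence on the dimension or on the spectrum of the covariance matrix.
- Obtaining the same bounds when all marginals $(X_i,X_j,Y)$ are given, without a tree structure.
- Showing that linear correlation approximates the minimum Hirschfeld-Gebelein-Rényi (HGR) correlation within a factor $O(1/\sigma)$.
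- Proving that every row of the table is optimal up to an absolute constant among polynomial time algorithms, for both families of marginals, unless NP = RP.

**Related Work:** The closest results are [1] and the minimum HGR principle [2], where separability was introduced. The discrete Chebyshev classifier [3] uses marginals $(X_i,X_j,Y)$. It gives a factor two on trees and resorts to linear programming relaxations on general graphs. The tight bounds of [4] also concern trees. The method of [5] becomes tractable by fixing the whole distribution of $\mathbf X$, while the exact programs of [6] have exponential size when all pairs are constrained. We know of no earlier approximation ratio for the complete family of pairwise marginals without separability.

For unrestricted real features, minimax classification from two moments is tractable [7], and our cone program is a relative of that minimax probability machine. Support constraints can make second moment problems NP-hard [8]. Realizing a general positive semidefinite matrix as moments on the hypercube loses a factor of order $\log d$ [9]. We avoid this loss by making only a rank one change to the moments of an existing distribution. The change is an adaptation of Khmaladze's martingale transform [12]. The noise model is in the spirit of smoothed analysis [10].

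Hardness of consistency and model fitting from marginals is studied in [13, 14], and hardness of minimax classification was conjectured in [1]. Our reduction uses a version of the zero knowledge construction of Dwork et al. [16], which builds on [17, 18]. Local simulation was applied to a quantum marginal problem in [15]. Our part is an embedding that tolerates noise and matches the upper bound at every scale.

## 2 Problem Formulation

Let $(\mathbf X,Y)\in\{1,\dots,m\}^d\times\{\pm1\}$ have distribution $\bar{\mathbb P}$, where $m,d\ge2$. Write $\pi_y=\bar{\mathbb P}(Y=y)>0$ and $\pi=\min_y\pi_y$. We consider two classes of distributions:

- $\mathcal C_{\rm pair}$ consists of those that agree with $\bar{\mathbb P}$ on all marginals $(X_i,X_j)$ and $(X_i,Y)$, as in [1].
- $\mathcal C_{\rm cond}\subseteq\mathcal C_{\rm pair}$ consists of those that agree with $\bar{\mathbb P}$ on all marginals $(X_i,X_j,Y)$, as in [3].

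For a randomized decision rule $\delta$, define
$$e(\delta;\mathcal C)=\max_{\mathbb P\in\mathcal C}\mathbb P(\delta(\mathbf X)\ne Y),\qquad e^*(\mathcal C)=\min_\delta e(\delta;\mathcal C).$$

**Definition.** $\bar{\mathbb P}$ is *$\sigma$-smooth* if there is a finitely valued latent variable $H$ that determines $Y$, such that given $H$ the features are independent and each takes every value with probability at least $\sigma>0$.

Necessarily $\sigma\le1/m$. Every distribution becomes $\sigma$-smooth when its features pass through independent channels with transition probabilities at least $\sigma$: take $H$ to be the clean example. The benchmark $e^*$ always refers to the marginals of the noisy distribution. The algorithms use only these marginals and need not know $\sigma$.

Let $W\in\{0,1\}^{md}$ be the indicator vector of $\mathbf X$, arranged in $d$ blocks of length $m$. The convex hull $K$ of its possible values is a product of simplices. Every affine function on $K$ is linear, since each block sums to one. Throughout, $c$, $C$ and the constants hidden in $O(\cdot)$ are absolute.

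## 3 Worst Case Error Minimization Under Noise

Both classifiers come from functions $q_+,q_-\ge0$ with $q_++q_-\ge1$. The associated rule $\tilde\delta$ outputs $-y$ with probability $q_y/(q_++q_-)$. Its error is at most $\mathbb E\,q_Y(W)$. When this expectation is determined by the marginals, it bounds the worst case error.

For $\mathcal C_{\rm pair}$, solve the least squares problem
$$\Gamma_{\rm pair}=\min_{\eta\text{ linear}}\tfrac12\,\mathbb E(Y-\eta(W))^2\tag{1}$$
and put $q_y=(y-\eta)^2/2$. This is the Rényi classifier as computed in [1], and $\Gamma_{\rm pair}$ is the quantity called $2\gamma$ there.

For $\mathcal C_{\rm cond}$, write $\|f\|_y^2=\mathbb E[f(W)^2\mathbf 1\{Y=y\}]$ and solve
$$\sqrt{\Gamma_{\rm cond}}=\min\big\{\|f_+\|_++\|f_-\|_-\ :\ f_\pm\text{ linear},\ f_++f_-\ge1\text{ on }K\big\}.\tag{2}$$
The minimum of a linear function on $K$ is the sum over blocks of the smallest coefficient. Hence (2) is a second order cone program of polynomial size. Put $q_y=\sqrt{\Gamma_{\rm cond}}\,f_y^2/\|f_y\|_y$, with $q_y=0$ if $f_y=0$. The Cauchy-Schwarz inequality gives $q_++q_-\ge(f_++f_-)^2\ge1$, and $\mathbb E\,q_Y=\Gamma_{\rm cond}$.

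Constant functions show that $\Gamma_{\rm pair}\le2\pi_+\pi_-$ and $\Gamma_{\rm cond}\le\pi$. In both cases, therefore,
$$e^*\le e(\tilde\delta;\mathcal C)\le\Gamma\le\tfrac12 .$$

**Theorem 1.** *Let $\bar{\mathbb P}$ be $\sigma$-smooth. Let $\mathcal C$ be either class, with the corresponding $\Gamma$ and $e^*=e^*(\mathcal C)$. Then:*

*(a) $\Gamma\le120\,e^*/\sigma$.*

*(b) $\Gamma\le C\big(e^*+(e^*)^2/(\pi\sigma^3)\big)$.*

*(c) If $e^*\le\pi\sigma^3$, then $\Gamma\le\big(1+C\,(e^*/(\pi\sigma^3))^{1/4}\big)\,e^*$.*

*Proof.* See Sections A and B of the supplementary material.

For part (a) we construct a distribution in $\mathcal C$ whose two classes overlap. Creating the overlap requires removing a rank one matrix from the second moments. Noise leaves room to move each data point a distance of order $\sigma$ in every coordinate. The next lemma shows that this is enough, whatever the dimension and however heavy the tails of the regression residual.

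**Lemma 1.** *Let $(\xi,Y)$ be finitely supported, with $\|\xi\|_\infty\le1$ and $\mathbb E\,\xi\xi^T\succeq uu^T$. Let $0<\tau<1$. On an extension of the probability space there is a random vector $\Delta$, lying in the span of the values of $\xi$, with $\|\Delta\|_\infty\le\tau$ and*
$$\mathbb E(\xi+\Delta)(\xi+\Delta)^T=\mathbb E\,\xi\xi^T-\tau uu^T .$$
*If $\mathbb E[\xi\mid Y]=0$, one can also have $\mathbb E[\Delta\mid Y]=0$, with $\|\Delta\|_\infty\le3\tau$ instead.*

*Proof.* The variable $g=u^T(\mathbb E\,\xi\xi^T)^\dagger\xi$ satisfies $\mathbb E[g\xi]=u$ and $\mathbb E g^2\le1$. Realize $(\xi,Y)$ as a step function on $[0,1]$ with $|g|$ nonincreasing. Define
$$I(t)=\int_0^tg\xi,\qquad B(t)=\frac1\tau-\int_t^1g^2,\qquad \Delta=-\frac{gI}{B}.$$
Let $J(t)=\int_0^tg^2\le1$. The ordering gives $|g|\,\|I\|_\infty\le J$, while $B\ge1/\tau-1+J\ge J/\tau$. Thus $\|\Delta\|_\infty\le\tau$. Almost everywhere,
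$$(\xi+\Delta)(\xi+\Delta)^T=\xi\xi^T-\big(II^T/B\big)' .$$
Integrating proves the first claim.

For the second claim, replace $\Delta$ by $\Delta-(1-\epsilon)\mathbb E[\Delta\mid Y]$, where $\epsilon$ is an independent uniform sign. This preserves the second moment of $\xi+\Delta$. ∎

**Ridge regression:** Theorem 1 applies to the noisy version of any empirical distribution. For features in $\{\pm1\}$ flipped with probability $\sigma$, put $\lambda=1-2\sigma$. The squared loss of $w_0+w^T\mathbf x$ on the noisy data equals the loss of $w_0+\lambda w^T\mathbf x$ on the clean data plus $(1-\lambda^2)\|w\|_2^2$, as in [21]. The classifier is then a rescaled ridge regression, the regularization suggested in [1].

**Unbalanced labels:** Part (a) does not depend on $\pi$. We do not claim that the dependence on $\pi$ in (b), or the exponent $1/4$ in (c), is sharp.

## 4 Connection to Hirschfeld-Gebelein-Rényi Correlation

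Assume here that the labels are balanced. The HGR correlation then satisfies $\rho(\mathbf X,Y)^2=\mathbb E\big[\mathbb E[Y\mid\mathbf X]^2\big]$. Let $\rho^*$ be its minimum over $\mathcal C_{\rm pair}$. Let $R=\sqrt{1-2\Gamma_{\rm pair}}$, the largest Pearson correlation between $Y$ and a linear function of $W$. It is shown in [2] that $R\le\rho^*$, with equality under separability.

Let $\omega$ be the largest total variation distance between the two class conditional laws of a single feature.

**Theorem 2.** *If $\bar{\mathbb P}$ is $\sigma$-smooth with balanced labels, then*
$$R\le\rho^*\le\frac{6R}{\sigma},\qquad \frac{\sigma}{120}(1-R^2)\le1-(\rho^*)^2\le1-R^2,$$
$$\max\{R^2,\omega\}\le1-2e^*(\mathcal C_{\rm pair})\le\frac{192}{\sigma^2}\max\{R^2,\omega\}.$$

*Proof.* See Section C of the supplementary material.

The last line covers weak signals, where $e^*$ is close to $1/2$ and Theorem 1 says little. The Rényi classifier has error at most $(1-R^2)/2$, and the best single feature has error $(1-\omega)/2$. The better of the two thus retains a fraction of the optimal advantage over guessing that does not depend on $d$.

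## 5 Computational Optimality of Rényi Classifiers

One might suspect that the shape of $\Phi_\sigma$ reflects a weakness of least squares, which a stronger relaxation would remove. The next theorem rules this out.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Fix rationals $0<\sigma\le1/8$ and $e\ge C\sigma^3$. Consider a randomized polynomial time algorithm that receives the exact marginals $(X_i,X_j,Y)$ of a $\sigma$-smooth distribution with binary features and balanced labels, together with independent samples. Suppose that whenever $e^*(\mathcal C_{\rm pair})\le e$, it outputs with probability at least $2/3$ a randomized circuit $\delta$ satisfying*
$$e(\delta;\mathcal C_{\rm cond})\le c\,\Phi_\sigma(e).$$
*Then NP = RP.*

*Proof.* See Section D of the supplementary material.

The promise concerns the larger class and the goal concerns the smaller one, so the theorem applies to each class separately. When $e<C\sigma^3$ or $\sigma>1/8$, we have $\Phi_\sigma(e)=O(e)$, and Theorem 1 is already within an absolute constant of the minimax error. In particular, the best approximation ratio achievable in polynomial time at noise level $\sigma$ is $\Theta(1/\sigma)$, unless NP = RP.

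# Supplementary Material

## A Rounding, Duality and Splitting the Noise

Let $K_s$ be the set of points of $K$ with all coordinates at least $s$. Call a vector *tangent* if each of its blocks sums to zero. If $x\in K_s$ and $v$ is tangent with $\|v\|_\infty\le s$, then $x+v\in K$.

To *round* $z\in K$, draw each feature independently from the corresponding block of $z$. Suppose a random pair $(M,Y)$ with $M\in K$ is rounded. The resulting marginals $(X_i,Y)$ and $(X_i,X_j)$ are entries of $\mathbb E[M\mathbf 1\{Y=y\}]$ and $\mathbb E[MM^T]$. The marginals $(X_i,X_j,Y)$ are entries of $\mathbb E[MM^T\mathbf 1\{Y=y\}]$.

Call a function of $\mathbf x$ *quadratic* if it is a sum of functions of at most two features. Taking its expectation after rounding extends it to a polynomial of degree at most two on $K$. This extension preserves pointwise inequalities.

By the minimax theorem, $e^*=\max_{\mathbb P\in\mathcal C}\sum_{\mathbf x}\min_y\mathbb P(\mathbf x,y)$. Write $\mathbb P(\mathbf x,y)=t_{\mathbf x}+t_{\mathbf x,y}$ with nonnegative terms and maximize $\sum t_{\mathbf x}$. Linear programming duality gives
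$$e^*=\min\{\mathbb E\,q_Y(W)\ :\ q_\pm\text{ quadratic},\ q_\pm\ge0,\ q_++q_-\ge1\}.\tag{3}$$
For $\mathcal C_{\rm pair}$ there is the further constraint that $q_+-q_-$ be affine.

**Lemma 2.** *Let $\bar{\mathbb P}$ be $\sigma$-smooth, let $0<\kappa<1$, and put $s=\kappa\sigma$. There is a finitely supported pair $(M,Y)$ with $M\in K_s$ that rounds to $\bar{\mathbb P}$ and satisfies, for every affine $f$ and both $y$,*
$$\mathbb E[f(M)^2\mid Y=y]\ge(1-\kappa)^2\,\mathbb E[f(W)^2\mid Y=y].$$

*Proof.* Condition on $H$, and let $\nu_i$ be the law of $X_i$. Draw the features independently from the laws $(\nu_i-s)/(1-ms)$, and let $W'$ be their indicator vector. Put $M=(1-ms)W'+s\mathbf 1$. The blocks of $M$ are independent with means $\nu_i$, so $M$ rounds correctly. In particular $f(M)$ and $f(W)$ have the same conditional mean.

If $f$ has coefficients $f_{ij}$, then block $i$ contributes
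$$(1-ms)\min_t\sum_j(\nu_i(j)-s)(f_{ij}-t)^2$$
to the variance of $f(M)$. Since $ms\le\kappa$ and $\nu_i-s\ge(1-\kappa)\nu_i$, this is at least $(1-\kappa)^2$ times its contribution to the variance of $f(W)$. Now average over $H$. ∎

Put $\Gamma'=(1-\kappa)^2\Gamma$. For $\mathcal C_{\rm pair}$, Lemma 2 gives
$$\tfrac12\mathbb E(Y-\eta(M))^2\ge\Gamma'\quad\text{for every affine }\eta.\tag{4}$$
For $\mathcal C_{\rm cond}$, there is a point $z\in K$ such that
$$\pi_y\,\mathbb E[f(M)^2\mid Y=y]\ge\Gamma'f(z)^2\quad\text{for every affine }f\text{ and both }y.\tag{5}$$

To prove (5), note that smoothness gives full support, so each $\|\cdot\|_y$ is a norm on the affine functions on $K$. By homogeneity, (2) says that
$$\max_{\|f_+\|_++\|f_-\|_-\le1}\ \min_{z\in K}\,(f_++f_-)(z)=\Gamma^{-1/2}.$$
Exchanging the maximum and minimum gives a point $z$ with $|f(z)|\le\Gamma^{-1/2}\|f\|_y$ for all $f$ and $y$. Lemma 2 then yields (5).

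## B Proof of Theorem 1

### B.1 Part (a)

Take $\kappa=1/3$, so that $s\Gamma'=4\sigma\Gamma/27$.

**The class $\mathcal C_{\rm cond}$.** Condition on $Y=y$. By (5), $\mathbb E\,MM^T\succeq(\Gamma'/\pi_y)zz^T$. Apply Lemma 1 with $\xi=M$ and $\tau=s$. The vector $M+\Delta$ is nonnegative. It lies in the span of $K$, so all its blocks have the same sum $\ell\ge0$.

Form a measure on $K$ by giving the random point $(M+\Delta)/\ell$ weight $\ell^2$, omitting the event $\ell=0$. Add an atom of mass $s\Gamma'/\pi_y$ at $z$. This measure has second moment matrix $\mathbb E\,MM^T$. Because blocks sum to one, it therefore has total mass one and the same mean as $M$.

Do this for both labels and round. The result lies in $\mathcal C_{\rm cond}$, and each label occurs together with $z$ with probability at least $s\Gamma'$. Hence $e^*\ge4\sigma\Gamma/27$.

**The class $\mathcal C_{\rm pair}$.** Put $\mu=\mathbb EM$, $\mu_y=\mathbb E[M\mid Y=y]$, $v=\mu_+-\mu_-$ and $\xi=M-\mu_Y$. If $w^Tv=2$, the function $\eta(x)=1+w^T(x-\mu_+)$ satisfies $Y-\eta(M)=-w^T\xi$. So (4) implies $\mathbb E\,\xi\xi^T\succeq(\Gamma'/2)vv^T$.

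Apply the centered form of Lemma 1 with $\tau=s/4$. It gives a tangent $\Delta$ that removes $t\,vv^T$ from the second moment, where $t=\tau\Gamma'/2=\sigma\Gamma/54$. Define $a\ge0$ by $\pi_+\pi_-(2a+a^2)=t$. Since $\Gamma'\le2\pi_+\pi_-$, we have $a\le\tau/2\le1/48$. Set
$$M'=\mu+(1+a)(\mu_Y-\mu)+\xi+\Delta .$$
Then $\|M'-M\|_\infty\le a+3\tau\le s$, so $M'\in K$. The covariance of $\mu_Y$ is $\pi_+\pi_-vv^T$, so $M'$ has the same mean and covariance as $M$.

Independently, let $Y'=Y$ with probability $1/(1+a)$, and otherwise draw $Y'$ afresh from $(\pi_+,\pi_-)$. Then $\mathbb E[M'\mid Y'=y]=\mu_y$, and $(M',Y')$ rounds into $\mathcal C_{\rm pair}$. On a fresh draw every rule errs with probability at least $\pi\ge\pi_+\pi_-$. Therefore
$$e^*\ge\frac{a\,\pi_+\pi_-}{1+a}=\frac{t}{(1+a)(2+a)}\ge\frac{\sigma\Gamma}{120}.$$

### B.2 Parts (b) and (c)

The polynomials in (3) need not be convex. We show that one with small expectation can be replaced by the square of an affine function at little cost.

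Let $q\ge0$ on $K$ have degree at most two. Let $v$ be tangent with $\|v\|_\infty\le1$, and let $a$ be the coefficient of $t^2$ in $q(x+tv)$. When $a>0$, define an affine function $r$ and a polynomial $q^\perp$ by
$$q(x+tv)=q(x)+2a\,r(x)\,t+at^2,\qquad q^\perp(x)=q(x)-a\,r(x)^2=q(x-r(x)v).$$
Then $r(x+tv)=r(x)+t$, and $q^\perp$ is constant along $v$. For $x\in K_s$, nonnegativity of $q(x+tv)$ on $|t|\le s$ gives
$$q(x)\ge a\min\{r(x)^2,\ s|r(x)|\}.\tag{6}$$

**Lemma 3.** *Let $M\in K_s$ be finitely supported, with $s\le1/2$. If $a>0$ and $\beta=\mathbb E\,q(M)\le as^2/16$, then*
$$a\,\mathbb E\,r(M)^2\le\beta\Big(1+\frac{8\beta}{as^3}\Big).$$

*Proof.* Choose a value $x_0$ of $M$ with $q(x_0)\le\beta$. By (6), $|r(x_0)|\le s/4$. So $x_1=x_0-r(x_0)v$ lies in $K_{s/2}$ and has $q(x_1)\le\beta$.

Fix $x\in K_s$ and write $r=r(x)$. If $|r|\le s$, then $q^\perp(x)\ge0$ by (6). Otherwise put
$$\phi(t)=q\big(x_1+t(x-x_1-rv)\big),\qquad t_0=\frac{s}{2(1+|r|)},\qquad t_1=\frac{s}{2|r|}.$$
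Here $t_0\le t_1<1/2$. At $t=-t_0$, the argument of $q$ is within $s/2$ of $x_1$ in every coordinate. At $t=t_1$, it is within $s/2$ of $(1-t_1)x_1+t_1x\in K_{s/2}$. Thus $\phi(-t_0)\ge0$ and $\phi(t_1)\ge0$.

In the Lagrange formula for $\phi(1)$ with nodes $-t_0,0,t_1$, these two values have positive coefficients. Hence
$$q^\perp(x)=\phi(1)\ge-\frac{(1+t_0)(1-t_1)}{t_0t_1}\,\phi(0)\ge-\frac{4\beta}{s^2}\,(|r|+r^2).$$
By (6), $\mathbb E[\,|r(M)|\,\mathbf 1\{|r(M)|>s\}]\le\beta/(as)$. With $\epsilon=\beta/(as^3)$, we obtain
$$\beta=a\,\mathbb E r^2+\mathbb E q^\perp\ge(1-4\epsilon s)\,a\,\mathbb E r^2-4\epsilon\beta .$$
Since $4\epsilon s\le\min\{2\epsilon,1/4\}$, we have $(1+4\epsilon)/(1-4\epsilon s)\le1+8\epsilon$. ∎

Let $q_\pm$ attain (3). Put $\beta_y=\mathbb E[q_y(M)\mid Y=y]$ and $b=e^*/\pi$, so that $\sum_y\pi_y\beta_y=e^*$ and $\beta_y\le b$. We claim that
$$\Gamma'\le e^*\,\frac{1+16b/s^3}{1-2b}\qquad\text{whenever }b\le s^2/32.\tag{7}$$

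We use the following observation twice. If $x\in K_s$, $q(x)\le b$ and $q(x+v)\ge1-b$, then $a\ge1/2$. Indeed,
$$1-b\le q(x+v)+q(x-sv)/s=(1+s)\big(a+q(x)/s\big),$$
and we have $s\le1/2$ and $b\le s^2/32$.

**The class $\mathcal C_{\rm pair}$.** Choose $x_y\in K_s$ with $q_y(x_y)\le b$, and put $v=x_--x_+$. Since $q_+-q_-$ is affine, the two polynomials have the same $a$, and $L=r_+-r_-$ is constant. Also $q_+(x_-)\ge1-b$, so $a\ge1/2$.

By (6), $|r_y(x_y)|\le1/8$. The point
$$x_++\tfrac12\big(1-r_+(x_+)-r_-(x_-)\big)v$$
therefore lies on the segment $[x_+,x_-]$. At this point $r_\pm=\pm L/2$ and $q_\pm^\perp\le b$. The constraint $q_++q_-\ge1$ gives $aL^2/2\ge1-2b$.

The affine function $\eta=1-2r_+/L$ satisfies $y-\eta=2r_y/L$ for both $y$. By (4),
$$\Gamma'\le\frac{2}{aL^2}\sum_y\pi_y\,a\,\mathbb E[r_y(M)^2\mid Y=y].$$
Applying Lemma 3 to each class proves (7).

**The class $\mathcal C_{\rm cond}$.** Take $z$ from (5). Since $q_+(z)+q_-(z)\ge1$, some $y$ has $q_y(z)>0$ and $\pi_y\beta_y\le e^*q_y(z)$. For this $y$, the polynomial $q=q_y/q_y(z)$ has conditional mean at most $e^*/\pi_y\le b$.

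Choose $x\in K_s$ with $q(x)\le b$, and put $v=z-x$. Then $a\ge1/2$ and $a\,r(z)^2=1-q^\perp(x)\ge1-b$. Inequality (5) with $f=r$ and Lemma 3 give $(1-b)\Gamma'\le e^*(1+16b/s^3)$. This proves (7).

**Conclusion.** If $b\le\sigma^2/128$, part (b) follows from (7) with $\kappa=1/2$. Otherwise $e^*/\sigma\le128\,e^*b/\sigma^3$, and part (b) follows from part (a).

For part (c), put $x=b/\sigma^3$. If $x\le1/256$, apply (7) with $\kappa=x^{1/4}$. Its hypothesis holds, and $b/s^3=x^{1/4}$. If $1/256<x\le1$, use part (b). ∎

## C Proof of Theorem 2

Pearson correlations of linear functions are constant on $\mathcal C_{\rm pair}$, so $R\le\rho^*$. At a distribution with the largest Bayes error,
$$\rho^2\le\mathbb E\big|\mathbb E[Y\mid\mathbf X]\big|=1-2e^*.$$
Together with Theorem 1(a), this gives the bounds on $1-(\rho^*)^2$. The two rules described after Theorem 2 show that $A:=\max\{R^2,\omega\}\le1-2e^*$.

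For the remaining bounds put $v=\mathbb E[YW]$. This vector is tangent, and $\|v\|_\infty\le\frac12\min\{R,\omega\}$. If $R=0$, then $v=0$, so $Y$ can be made independent of $\mathbf X$ and both bounds hold. Assume $R>0$.

Use Lemma 2 with $\kappa=1/2$, so $s=\sigma/2$. Put $\mu=\mathbb EM$ and $\xi=M-\mu$. Then
$$\mathrm{Cov}(M)\succeq\tfrac14\mathrm{Cov}(W)\succeq vv^T/(4R^2).$$
Let $0<t\le s/(24R^2)$. The centered form of Lemma 1, with a constant label and $\tau=4R^2t$, gives a mean zero $\xi'$ with $\mu+\xi'\in K_{s/2}$ and covariance $\mathrm{Cov}(M)-t\,vv^T$.

Take $(\zeta,\chi,Y')$ independent of $\xi'$, with $Y'$ balanced and
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=t,\qquad\mathbb E\chi^2=\mathbb E[Y'\zeta]=1.$$
Whenever $M'=\mu+\zeta v+\chi\xi'$ lies in $K$, the pair $(M',Y')$ rounds into $\mathcal C_{\rm pair}$. We make two such choices.

First, let $\lambda=3R/s=6R/\sigma$. We may assume $\lambda\le1$. Take $\chi=1$, let $\zeta=\pm1/\lambda$ be uniform, and let $\mathbb E[Y'\mid\zeta]=\lambda\,\mathrm{sign}\,\zeta$. Then $t=\lambda^{-2}$ is admissible because $s\le1/4$, and $\|\zeta v\|_\infty\le s/6$. The HGR correlation of the rounded pair is at most $\lambda$.

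Second, let $\alpha=24A/s$. If $\alpha>s/2$, then $192A/\sigma^2>1$ and there is nothing to prove. Otherwise take $(\zeta,\chi)=(Y'/\alpha,\,0)$ with probability $\alpha$, and $(\zeta,\chi)=(0,\,(1-\alpha)^{-1/2})$ with probability $1-\alpha$, choosing the branch independently of $Y'$. Then $t=1/\alpha$ is admissible. Also $M'\in K$, because $\|v/\alpha\|_\infty\le s$ and $(1-\alpha)^{-1/2}-1\le\alpha\le s/2$. On the second branch the features are independent of the label. Hence $1-2e^*\le\alpha\le192A/\sigma^2$. ∎

## D Proof of Theorem 3

From a formula we build a *module*: a set of features with a linear predictor of $Y$. The predictor is reliable throughout the class if the formula is unsatisfiable. If the formula is satisfiable, the predictor can be made to fail without changing the marginals. A good classifier for two modules must then know which one to trust.

### D.1 Hiding a witness from pairwise marginals

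We use two published results.

- *The PCP theorem* [19]. There are a constant $\gamma_0>0$ and a polynomial time map from formulas to 3-CNF formulas that preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the output clauses.
- *Barrington's theorem* [18]. For every predicate on boundedly many bits, there is a sequence $g_1,\dots,g_\ell$ of bounded length of $S_5$-valued functions, each reading one bit, whose product is the identity exactly when the predicate holds.

The following lemma adapts the construction of [16].

**Lemma 4.** *From a formula $\varphi$ one can construct in polynomial time variables $V_a$ over alphabets of bounded size, including four signs $x_1,\dots,x_4$, and a list of groups of variables. Each group has bounded size, contains the four signs, and has a set of forbidden pairs $(V_a=\alpha,\,V_b=\beta)$ with $a\ne b$. The following hold.*

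*(i) There is a law $\nu_0$ that avoids all forbidden pairs, under which $(x_1,\dots,x_4)$ is uniform subject to $\prod x_k=1$. Under $\nu_0$, each single variable is conditionally independent of $(x_1,\dots,x_4)$ given a suitable $x_k$. Marginals of $\nu_0$ of bounded order can be computed efficiently, and $\nu_0$ can be sampled efficiently up to exponentially small error.*

*(ii) If $\varphi$ is satisfiable, there is a law $\nu_1$ with the same pairwise marginals as $\nu_0$ and with $\prod x_k=-1$.*

*(iii) If $\varphi$ is unsatisfiable, every assignment with $\prod x_k=-1$ contains a forbidden pair in at least a fraction $\gamma_0$ of the groups.*

*Proof.* Apply the PCP theorem and add a new variable, the flag. Represent each formula variable as a product of four signs, called its shares. The shares of the flag are $x_1,\dots,x_4$.

For each clause take a Barrington sequence, reading shares, for the predicate "the flag is $+1$ or the clause is satisfied". The group of this clause consists of the shares of its variables, the shares of the flag, and the new variables
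$$\mathsf A_k=(\text{share read by }g_k,\ a_{k-1},\ a_k),\qquad\mathsf B_k=(h_k,\ b_{k-1},\ b_k),\qquad\mathsf C=(h'_1,\dots,h'_\ell),$$
for $1\le k\le\ell$. The new components lie in $S_5$. The elements $a_0,a_\ell,b_0,b_\ell$ are fixed to be the identity, and the alphabet of $\mathsf C$ consists of the tuples whose product is the identity.

Forbid a pair of values if they disagree on a repeated component, or if they violate one of
$$h_k=a_{k-1}^{-1}g_ka_k,\qquad h'_k=b_{k-1}^{-1}h_kb_k .$$
If a group contains no forbidden pair, then $\prod g_k=\prod h_k=\prod h'_k$ is the identity, so its predicate holds. This proves (iii).

Now take an assignment satisfying all the predicates. Choose its shares uniformly, choose all the free masks $a_k,b_k$ independently and uniformly, and define $h,h'$ by the displayed equations. We check that the pairwise marginals do not depend on the assignment.

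- Every variable other than a $\mathsf C$ is a function of the masks and one share. Any two distinct shares are independent and uniform. This covers all pairs that involve no $\mathsf C$.
- Given the shares, $h$ is uniform among the tuples whose product is the identity. Hence $(\mathsf B_k,\mathsf C)$ has a fixed law within each clause.
- The variable $\mathsf C$ is uniform given all the shares and all the masks other than its own $b_k$. It is therefore independent of every variable other than its own $\mathsf B_k$.

These facts also give the conditional independence in (i). Define $\nu_0$ using flag $+1$ and an arbitrary assignment. Define $\nu_1$ using flag $-1$ and a satisfying assignment. Boundedly many variables depend on boundedly many shares and masks, so their marginals can be computed by enumeration. ∎

### D.2 The module

Fix rationals $r\in[\sigma,1/8]$ and $p\in[\sigma,1/2]$. Draw independently a uniform sign $Y$, a Bernoulli variable $S$ with mean $p$, and $V\sim\nu_0$. Define
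$$Z_{a,\alpha}=S\,\mathbf 1\{V_a=\alpha\},\qquad T=S\sum_kx_k,\qquad\Lambda=T-2S,\qquad U=r\Lambda_+,$$
$$\eta=Y(1-U),\qquad F^\pm=\tfrac14\big(3\pm\eta+r\Lambda-p(1-S)\big),$$
where $\Lambda_+=\max\{\Lambda,0\}$. The variables $S,T,\Lambda$ are linear in $Z$. When $S=1$ we have $\Lambda\in\{2,-2,-6\}$, and in all cases $F^\pm\in[0,1]$.

For each of the numbers $Z_{a,\alpha}$, $F^+$ and $F^-$, create a batch of $\lceil\sigma^{-3}\rceil$ binary features. Independently, set each feature to $1$ with that number as its probability, and then flip it with probability $\sigma$. The resulting module is $\sigma$-smooth. Let $Q_y$ be the law of its features when $S=0$ and $\eta=y$.

**Lemma 5.** *If $\varphi$ is satisfiable, there is a distribution with the same marginals $(X_i,X_j,Y)$ that has the following property. On an event independent of $Y$, of probability at least $\theta=r^2p/32$, the features have law $Q_{-Y}$.*

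*Proof.* Draw $V$ from $\nu_1$ and redefine $U$, keeping all the other formulas. When $S=1$, put $U=r(1+T)/4$. When $S=0$, put
$$U=\begin{cases}2&\text{with probability }u/(2+u),\\-u&\text{otherwise,}\end{cases}\qquad\text{where }u=\frac{3r^2p}{32(1-p)}\le p .$$
When $S=1$, the pair $(U,\Lambda)$ is $(3r/4,\,0)$ or $(-r/4,\,-4)$. When $S=0$, we have $|\eta|\le1+p$. In both cases $F^\pm\in[0,1]$.

Given $Y$, the feature probabilities are affine in $(Z,U)$, and $(Z,U)$ is independent of $Y$. So it suffices to match the first two moments of $(Z,U)$. Those of $Z$ match by Lemma 4(ii).

In the original module, given $S=1$, we have $U=2r\,\mathbf 1\{x_1=\dots=x_4=1\}$. Therefore
$$\mathbb E[U\mid x_k]=r(1+x_k)/4=\mathbb E[r(1+T)/4\mid x_k].$$
By Lemma 4(i), $\mathbb E[UZ_{a,\alpha}]=\frac r4\mathbb E[(S+T)Z_{a,\alpha}]$. The same identity holds in the new module by definition. In both modules $\mathbb EU=rp/4$. The new value of $\mathbb EU^2$ is $5r^2p/16+2u(1-p)=r^2p/2$, which is the original value.

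Finally, the event $\{S=0,\,U=2\}$ has $\eta=-Y$, and its probability is $(1-p)u/(2+u)\ge\theta$. ∎

**Lemma 6.** *If $\varphi$ is unsatisfiable, some rule has error at most $C_1\sigma rp$ under every distribution with the module's marginals $(X_i,X_j)$ and $(X_i,Y)$. Here $C_1\ge1$ is an absolute integer constant.*

*Proof.* Let $\hat Z_{a,\alpha},\hat F^\pm\in[0,1]$ be the batch averages, and let $\lambda=1-2\sigma$. Define
$$\hat S_a=\sum_\alpha\hat Z_{a,\alpha},\qquad\hat S=\hat S_{x_1},\qquad\hat T=\sum_k(\hat Z_{x_k,+}-\hat Z_{x_k,-}),\qquad\hat\Lambda=\hat T-2\hat S,$$
$$\hat\eta=2(\hat F^+-\hat F^-),\qquad\hat U=\lambda-Y\hat\eta,\qquad D=\sum_k|\hat S_{x_k}-\hat S|,$$
$$n=2(\hat F^++\hat F^-)-3-r\hat\Lambda+p(1-\hat S)+2\sigma-4r\sigma .$$
The rule is $\mathrm{sign}\,\hat\eta$.

**Step 1: moments.** The marginals fix the expectation of every polynomial of degree at most two in the features and $Y$, so we may compute such expectations in the original module. There, given $(Y,S,V)$, the batch averages are independent and have variance at most $\sigma^3$. A batch with probability $f$ has mean $\sigma+\lambda f$. Consequently $\hat S,\hat T,\hat U,n$ have conditional means $2\sigma+\lambda S,\ \lambda T,\ \lambda U,\ 0$.

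It follows that, under every distribution with these marginals,
$$\mathbb E\hat S,\ \mathbb E\hat S^2=O(p),\qquad\mathbb ED^2,\ \mathbb En^2=O(\sigma^3),\qquad\mathbb E(\hat S_a-\hat S)^2=O(\sigma^2),\qquad\mathbb E\,\hat Z_{a,\alpha}(1-\hat Z_{a,\alpha})\le\sigma.\tag{8}$$
For a forbidden pair, or for the two values of one $x_k$, we also have
$$\mathbb E\,\hat Z_{a,\alpha}\hat Z_{b,\beta}\le\sigma^2+2\sigma p=O(\sigma p).$$
In the original module $\Lambda_+^2=T(T+4S)/8$ and $\mathbb ET=0$. Hence
$$\mathbb E\hat U^2=r^2\,\mathbb E\big[\hat T(\hat T+4\hat S)/8\big]+O(\sigma^3).\tag{9}$$

**Step 2: using unsatisfiability.** Define the nonnegative penalty
$$\Pi=\operatorname*{avg}_{\text{groups}}\Big[\sum_{\text{forbidden}}\hat Z_{a,\alpha}\hat Z_{b,\beta}+\sum_{a\in\text{group}}(\hat S_a-\hat S)^2\Big]+\sum_k\hat Z_{x_k,+}\hat Z_{x_k,-}+\hat SD .$$
Step 1, the Cauchy-Schwarz inequality and $\sigma\le p$ give $\mathbb E\Pi=O(\sigma p)$. Pointwise, $D^2=O(\Pi)$ and $|\hat T|\le4\hat S+D$. We claim that, for every feature vector,
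$$\hat T(\hat T+4\hat S)/8\le\hat\Lambda_+^2+O(\Pi).\tag{10}$$

Decode each variable $V_a$ as a value $\alpha$ maximizing $\hat Z_{a,\alpha}$. Since the alphabets are bounded, $\hat S_a=O(\hat Z_{a,\alpha})$.

Suppose first that the decoded signs have product $-1$. For any $a,b$,
$$\hat S^2\le4\big[\hat S_a\hat S_b+(\hat S_a-\hat S)^2+(\hat S_b-\hat S)^2\big].$$
Apply this to a decoded forbidden pair in each of the groups supplied by Lemma 4(iii). We obtain $\hat S^2=O(\Pi)$, which implies (10).

Suppose instead that the product is $+1$. Put $\zeta_k=\min\{\hat Z_{x_k,+},\hat Z_{x_k,-}\}$. Then $\hat T=j\hat S+E$, where $j\in\{-4,0,4\}$ and $|E|\le D+2\sum_k\zeta_k$. We have
$$\zeta_k^2\le\hat Z_{x_k,+}\hat Z_{x_k,-},\qquad\zeta_k\hat S\le2\hat Z_{x_k,+}\hat Z_{x_k,-}+\zeta_kD,$$
so $|E|(\hat S+|E|)=O(\Pi)$. The expressions $\hat T(\hat T+4\hat S)/8$ and $(\hat T-2\hat S)_+^2$ agree at $\hat T=j\hat S$. Each changes by $O(|E|(\hat S+|E|))$ when $E$ is added. This proves (10).

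Combining (9) and (10),
$$\mathbb E[\hat U^2-r^2\hat\Lambda_+^2]\le O(r^2\sigma p+\sigma^3).\tag{11}$$

**Step 3: using boundedness.** Since $\hat F^\pm\le1$, we have $|\hat\eta|\le4-2(\hat F^++\hat F^-)$. By the definition of $n$, this gives
$$\hat U\ge r\hat\Lambda-J,\qquad\text{where }J=4\sigma+p(1-\hat S)_++|n| .$$
It follows that
$$\Psi=\hat U^2-r^2\hat\Lambda_+^2+2r\hat\Lambda_+J$$
is nonnegative everywhere. If the rule errs, then $Y\hat\eta\le0$, and so $\Psi\ge\lambda^2-16r^2\ge5/16$.

We have $\hat\Lambda_+\le2\hat S+D$ and $\hat S(1-\hat S)_+\le\sum_\pm\hat Z_{x_1,\pm}(1-\hat Z_{x_1,\pm})$. With (8) and the Cauchy-Schwarz inequality, these give $\mathbb E[\hat\Lambda_+J]=O(\sigma p)$. By (11) and $r,p\ge\sigma$, we conclude that $\mathbb E\Psi=O(\sigma rp)$. Markov's inequality completes the proof. ∎

### D.3 The reduction

Take $C=C_1$, and put $x=e/(C_1\sigma)\ge\sigma^2$. Choose the parameters as follows.

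- If $x\le\sigma/8$, take $p=\sigma$ and $r=x/\sigma$. Then $r^2p=e^2/(C_1^2\sigma^3)$.
- Otherwise take $r=1/8$ and $p=\min\{8x,1/2\}$. Then $r^2p=\Omega(\min\{1,e/\sigma\})$.

In both cases $C_1\sigma rp\le e$. Since $e\ge\sigma^3$, we also have $\theta/40\ge c\,\Phi_\sigma(e)$ for an absolute constant $c>0$.

Given formulas $\varphi$ and $\varphi'$, join their modules, making them conditionally independent given a common label $Y$. The marginals of this instance can be computed in polynomial time, and it can be sampled with negligible error. Suppose that exactly one of the formulas is satisfiable. Lemma 6, applied to the other one, gives $e^*(\mathcal C_{\rm pair})\le e$. So with probability at least $2/3$, the assumed algorithm returns a rule $\delta$ with $e(\delta;\mathcal C_{\rm cond})\le\theta/40$.

Evaluate $\delta$ on a fresh sample from $Q=Q_+\otimes Q'_-$, where the prime refers to the second module.

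Suppose $\varphi$ is the satisfiable formula. Replace its module by the one from Lemma 5. By conditional independence, the resulting distribution lies in $\mathcal C_{\rm cond}$. Consider the event that $Y=-1$, the first module is in the event of Lemma 5, and the second has $S=0$. It has probability at least $\theta(1-p)/2\ge\theta/4$, and on it the features have law $Q$. Hence $\delta$ outputs $-1$ on $Q$ with probability at least $9/10$. By symmetry, if $\varphi'$ is the satisfiable formula, then $\delta$ outputs $+1$ on $Q$ with probability at least $9/10$.

One trial therefore identifies the satisfiable formula with probability at least $3/5-o(1)$. Repetition makes the failure probability exponentially small. We stop every run at its polynomial time bound, so the procedure is efficient on all pairs of formulas.

Finally, apply Selman's argument [20]. Given a formula, run the procedure on the two restrictions of its first variable, keep the selected restriction, and continue. If the current formula is satisfiable, then either both restrictions are satisfiable, or the only satisfiable one is selected with high probability. Accept only if the final assignment satisfies the original formula. This places SAT in RP. ∎
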